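# Optimal parameter estimation for the discretely sampled stochastic wave equation with unknown noise covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary damped wave equation on a smooth bounded domain in $\mathbb R^d$ is considered. The spatial covariance $Q$ of the driving Brownian noise is nuclear and strictly positive, but otherwise arbitrary and unknown. Positions and velocities of the first $N$ modes are observed at $M+1\ge3$ equidistant times in $[0,T]$, with the time step bounded above and $T$ bounded below. For parameters in a compact rectangle and $N\to\infty$, the minimax rates are shown to be $\mathcal I^{-1/2}$ for the damping and $N^{-1/d}\mathcal I^{-1/2}$ for the squared wave speed, where $\mathcal I=T\min\{N,MN^{1/d}\}$. If $Q$ is known, $\mathcal I$ is replaced by $TN$. Ignorance of the noise therefore leaves the rates unchanged exactly when $M$ is at least of order $N^{1-1/d}$.

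## 1. Introduction

Estimators for stochastic partial differential equations usually owe their fast rates to a precise model of the noise. In the spectral approach [7], the noise is assumed to be diagonal in the eigenbasis of the drift, so that each mode is an independent experiment. For hyperbolic equations this theory is due to Liu and Lototsky [13, 14]. Work on local and pointwise measurements of waves assumes space–time white noise or a specified Riesz kernel [18, 19, 22].

We consider the equation
$$
\begin{aligned}
\frac{\partial^2u}{\partial t^2}(t,x)&=b\Delta u(t,x)-2a\frac{\partial u}{\partial t}(t,x)+\dot W(t,x),&&x\in D,\\
u(t,x)&=0,&&x\in\partial D,
\end{aligned}\tag{1.1}
$$
where $D\subset\mathbb R^d$ is a smooth bounded domain and $W$ is a Brownian motion in $L^2(D)$ with covariance $Q$. Janák [8] treated (1.1) without assuming that $Q$ commutes with $\Delta$. He computed the invariant covariance and obtained $\sqrt T$-consistent estimators of $a$ and $b$ from a continuous record on $[0,T]$. His estimators of $a$ require $\operatorname{Tr}Q$, and the sequel [9] on partial observations returns to the diagonal case.

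Our aim is to determine how well $a$ and $b$ can be estimated when nothing is known about $Q$ except that it is nondegenerate. A continuous record reveals $Q$ through its quadratic variation, so the question concerns sampled data. We observe positions and velocities of the first $N$ modes of the stationary solution at times $0,h,\dots,Mh=T$. Here $M\ge2$, the step $h$ is bounded above, $T$ is bounded below, and $(a,b)$ lies in a compact rectangle. We prove that, as $N\to\infty$, the minimax rates in probability are
$$
\mathcal I^{-1/2}\ \text{ for }a,\qquad N^{-1/d}\mathcal I^{-1/2}\ \text{ for }b,\qquad\text{where }\ \mathcal I=T\min\{N,\,MN^{1/d}\}.\tag{1.2}
$$
The upper bound (Theorem 4.3) and the lower bound (Theorem 5.3) match up to constants, uniformly in $M$ and $h$. No smoothness, sparsity or bound on condition numbers is imposed on $Q$. If $Q$ is known, the minimax rates are (1.2) with $TN$ in place of $\mathcal I$.

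For fixed $T$, the rates $N^{-1/2}$ and $N^{-1/2-1/d}$ were obtained in [14] from a continuous record with known diagonal noise. By (1.2), they remain attainable for arbitrary unknown $Q$ if and only if $M\gtrsim N^{1-1/d}$. This is far fewer sampling times than are needed to make the empirical noise covariance invertible. We also show that three snapshots of the whole state determine $(a,b)$ exactly (Corollary 4.4).

The quantity $MN^{1/d}$ can be understood from the covariance formula of [8]. Whatever $Q$ is, the dynamics decorrelates modes with distant frequencies. This leaves about $N^{1/d}$ nearly orthogonal frequency bands. Inside a band the modes may be strongly correlated, and $M$ samples suffice to decorrelate about $M$ of them.

There are two obstacles to a proof. First, whitening by an ill-conditioned matrix that does not commute with $\Delta$ can destroy all bounds on the semigroup. We show that the stationary energy matrix satisfies a commutator inequality whose constant does not depend on $Q$. We then use feasible generalized least squares [21] with weights forced to satisfy such an inequality. (For reweighting of modes in the diagonal case, see [11].)

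Second, one must exclude better use of the remaining modes. In matrix normal models, Hoff [6] used invariance to exhibit limitations caused by an arbitrary nuisance covariance. That symmetry is absent here, because the frequencies in a band are generally distinct. The information bounds of [15] concern a different obstruction, namely measurement error. We construct a prior on $Q$ from a Brownian motion on the general linear group, with frequency as its time variable. A change of $(a,b)$ is then absorbed by a translation of its path.

Section 2 fixes the model. Section 3 contains the estimates on frequency bands. The estimators are constructed in Section 4, their optimality is proved in Section 5, and Section 6 gives examples.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the Schatten norms, so that $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Inequalities between Hermitian matrices refer to quadratic forms. If $Z$ has full column rank, then $Z^+=(Z^\top Z)^{-1}Z^\top$.

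## 2. Preliminaries

We replace $\Delta$ by a self-adjoint operator $A$ with an orthonormal eigenbasis $\{e_n\}$ in $L^2(D)$, put $Q_{nk}=\langle Qe_n,e_k\rangle$, and assume the following.

- **(A1)** $Ae_n=-\omega_n^2e_n$, where $0<\omega_1\le\omega_2\le\cdots$ and $\#\{n:\omega_n\le\lambda\}=c_0\lambda^d+O(\lambda^{d-1})$ with $c_0>0$.
- **(A2)** $\theta=(a,b)$ belongs to a compact rectangle $\Theta\subset(0,\infty)^2$ with nonempty interior. The operator $Q\ge0$ is nuclear, and all the matrices $(Q_{nk})_{n,k\le N}$ are positive definite.
- **(A3)** $M\ge2$, $h\le h_0$ and $T=Mh\ge T_0$, where $h_0,T_0>0$ are arbitrary fixed numbers.

Condition (A1) is the Weyl law with sharp remainder. It holds for (1.1), see [16, Section 1.2] and [17]. Every strictly positive nuclear $Q$ satisfies (A2).

Constants $K,c>0$ may change from line to line. They depend only on $(\omega_n)$, $\Theta$, $h_0$ and $T_0$, and $N$ is always assumed large in terms of these quantities. All limits are uniform over (A2) and (A3). In particular, $Y=O_{\mathbb P}(r)$ means
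$$
\lim_{R\to\infty}\ \limsup_{N\to\infty}\ \sup_{\theta,Q,M,h}\mathbb P_{\theta,Q}(|Y|>Rr)=0 .
$$
Put $\Lambda=\omega_N\asymp N^{1/d}$ and $\tau_0=\max\{1,h_0,T_0,8/T_0\}$. For a second parameter $\vartheta=(a',b')$, define
$$
\rho=\rho(\theta,\vartheta)=|a-a'|+\Lambda|b-b'| .
$$

Let $u_n=\langle u,e_n\rangle$, $v_n=\dot u_n$, $W_n=\langle W,e_n\rangle$ and $X_n=(\omega_nu_n,v_n)^\top$. Set
$$
B=\begin{pmatrix}0&1\\-b&0\end{pmatrix},\quad P=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad \mathbf e=\begin{pmatrix}0\\1\end{pmatrix},\quad S_\theta(t,\omega)=e^{t(\omega B-2aP)} .
$$
The stationary solution is
$$
X_n(t)=\int_{-\infty}^tS_\theta(t-s,\omega_n)\,\mathbf e\,dW_n(s).
$$
The data are $X_n(jh)$ for $n\le N$ and $0\le j\le M$. We denote the filtration of the noise increments by $(\mathcal F_t)$.

By [8, Theorem 3.11],
$$
\mathbb Eu_nu_k=\frac{4aQ_{nk}}{\mathsf d_{nk}},\qquad
\mathbb Ev_nv_k=\frac{2ab(\omega_n^2+\omega_k^2)Q_{nk}}{\mathsf d_{nk}},\tag{2.1}
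$$
where $\mathsf d_{nk}=b^2(\omega_n^2-\omega_k^2)^2+8a^2b(\omega_n^2+\omega_k^2)$. The same theorem gives
$$
\operatorname{Cov}X_n(t)=\frac{Q_{nn}}{4a}\operatorname{diag}(b^{-1},1).\tag{2.2}
$$

**Lemma 2.1.**

1) If $\mathbf Z$ is an $r\times p$ standard Gaussian matrix with $r\ge2p+8$, then the eighth moments of $r^{-1/2}\|\mathbf Z\|$ and $r^{1/2}\|\mathbf Z^+\|$ are bounded by an absolute constant.

2) A nonzero centered Gaussian vector $Y$ satisfies $\mathbb P(|Y|^2\le\eta\,\mathbb E|Y|^2)\le2\sqrt\eta$.

3) The total variation distance between $N(0,I)$ and $N(0,I+H)$ is at most $2\|H\|_2$.

*Proof.* For 1), use Gaussian concentration of $\|\mathbf Z\|$ and the bound
$$
\mathbb P\Big(\|\mathbf Z^+\|\ge\frac{e\sqrt r\,t}{r-p+1}\Big)\le t^{-(r-p+1)}
$$
from [5, Proposition A.3]. For $p=1$ the assertion is elementary. Part 2) follows from Markov's inequality and $\mathbb Ee^{-s|Y|^2}\le(1+2s\mathbb E|Y|^2)^{-1/2}$. Part 3) follows from Pinsker's inequality if $\|H\|_2\le1/2$, and is trivial otherwise. ∎

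## 3. The semigroup and covariance operator on frequency bands

By (A1), we can fix $w>0$ such that $[\lambda,\lambda+w)$ contains at least $\lambda^{d-1}$ frequencies for all large $\lambda$. Let $\mathcal L$ be the set of integers $\ell$ with $[w\ell,w\ell+w)\subset[\Lambda/2,\Lambda)$. Put
$$
L=\#\mathcal L\asymp\Lambda,\qquad p_N=\lfloor(\Lambda/2)^{d-1}\rfloor\asymp N/\Lambda .
$$
Given $1\le p\le p_N$, the *$\ell$-th block* consists of the first $p$ modes with frequencies in $[w\ell,w\ell+w)$. All these modes are observed. The corresponding $p\times p$ submatrix of $Q$ is denoted by $Q_\ell$. In other symbols we omit $\ell$ when a single block is discussed.

Write $\lambda=w\ell$ and let $\Omega=\lambda I+\kappa$ be the diagonal matrix of frequencies of the block, so that $0\le\kappa\le wI$. The state of the block is $X=(X^{(1)},X^{(2)})\in\mathbb R^2\otimes\mathbb R^p$, and its semigroup is
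$$
S_\theta(t)=\exp t(B\otimes\Omega-2aP\otimes I).
$$
Matrices acting on one factor are extended by the identity on the other.

### 3.1. The semigroup

Fix $\gamma=4\max_\Theta a/\sqrt b$. We call a real symmetric $p\times p$ matrix $G\ge0$ *tame* if
$$
\mathrm i(\Omega G-G\Omega)\le\gamma G .\tag{3.1}
$$
By complex conjugation, (3.1) then also holds with $-\mathrm i$ in place of $\mathrm i$. For $G>0$, put
$$
|x|_G=|G^{-1/2}x|,\qquad\tilde Y=G^{-1/2}YG^{1/2},\qquad\|Y\|_G=\|\tilde Y\|,
$$
and let $\langle\cdot,\cdot\rangle_G$ be the associated inner product. Then (3.1) is equivalent to $\|\tilde\kappa-\tilde\kappa^\top\|\le\gamma$. It implies $\|e^{\mathrm it\Omega}\|_G\le e^{\gamma|t|/2}$.

The next lemma is a variant of the inequalities of Matsaev (see [4]) and Kahan [10] for operators with real spectrum.

**Lemma 3.1.** If $G>0$ is tame, then $\|\tilde\kappa^k\|_2^2\le Kp$ for $0\le k\le4$, and $\|\tilde\kappa\|\le K\log\Lambda$.

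*Proof.* Split $\tilde\kappa=H+R$ into its symmetric and skew parts, so that $\|R\|\le\gamma/2$. For even $q\ge 2$, put $x=p^{-1/q}\|H\|_q$. Expanding $\operatorname{Tr}(H+R)^q=\operatorname{Tr}\kappa^q\le pw^q$ and applying Hölder's inequality gives
$$
x^q\le w^q+(x+\gamma/2)^q-x^q .
$$
If $x\ge q\gamma$, then $(x+\gamma/2)^q\le\sqrt e\,x^q$, and hence $x\le2w$. In all cases, $\|\tilde\kappa\|_q\le Kq\,p^{1/q}$. Take $q=2k$ for the first assertion. For the second, take $q\asymp\log\Lambda$ and use $p\le\Lambda^d$. ∎

**Lemma 3.2.** Let $\theta,\vartheta\in\Theta$.

1) For every block, every tame $G>0$ and $|t|\le\tau_0$,
$$
\|S_\theta(t)\|_G\le K,\qquad\|S_\vartheta(t)-S_\theta(t)\|_G\le K|t|\rho .
$$

2) Let $\tau_0^{-1}\le\tau\le\tau_0$ and $|b-b'|\le2\Lambda^{-1/4}$. For at least $3L/8$ of the blocks, every tame $G>0$ satisfies
$$
|(S_\vartheta(\tau)-S_\theta(\tau))x|_G\ge c(1\wedge\rho)|x|_G\quad\text{for all }x .
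$$

*Proof.* Put $\beta=\sqrt b$, $U_b=\operatorname{diag}(\beta,1)$ and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Then $U_bBU_b^{-1}=\beta J$. The symmetric part of $\beta J\otimes\tilde\Omega-2aP$ has norm at most $K$, which proves the first bound. The two generators differ by at most $K\rho$ in $\|\cdot\|_G$, by Lemma 3.1. Duhamel's formula gives the second bound.

For 2), let $\omega$ be a large number and put $\nu=(b\omega^2-a^2)^{1/2}$. Then
$$
\begin{aligned}
U_bS_\theta(\tau,\omega)U_b^{-1}
&=e^{-a\tau}\Big(\cos\tau\nu+\frac{\sin\tau\nu}{\nu}\big(\beta\omega J+a\operatorname{diag}(1,-1)\big)\Big)\\
&=e^{-a\tau}e^{\tau\beta\omega J}+g_1(\theta,\omega^{-1})\cos\tau\beta\omega+g_2(\theta,\omega^{-1})\sin\tau\beta\omega .
\end{aligned}\tag{3.2}
$$
The matrix functions $g_k(\theta,z)$ and their $\theta$-derivatives are holomorphic and uniformly bounded in a fixed disc around $z=0$, and they vanish at $z=0$. Indeed, $\nu-\beta\omega$, $\beta\omega/\nu-1$ and $a/\nu$ have these properties as functions of $z=\omega^{-1}$.

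Substitute $\Omega$ for $\omega$. Lemma 3.1 gives $\|\Omega^{-1}\|_G\le K/\Lambda$ and $\|\Omega\|_G\le K\Lambda$. Thus the last two terms of (3.2) and their $a$-derivatives have norm at most $K/\Lambda$, and their $b$-derivatives have norm at most $K$. Their values at $\theta$ and $\vartheta$ therefore differ by at most $K\Lambda^{-1}(1\wedge\rho)$.

Let $\beta'=\sqrt{b'}$. Both $U_bU_{b'}^{-1}$ and $e^{\tau(\beta'-\beta)J\otimes\kappa}$ are within $K|b-b'|\log\Lambda$ of the identity. Moreover, $|b-b'|\le2\Lambda^{-1/4}(1\wedge\rho)$. With $y=\tau w(\beta'-\beta)$, we obtain
$$
U_b(S_\vartheta(\tau)-S_\theta(\tau))U_b^{-1}
=\big(e^{-a'\tau}e^{y\ell J}-e^{-a\tau}\big)e^{\tau\beta J\otimes\Omega}
+O\big(\Lambda^{-1/4}(\log\Lambda)(1\wedge\rho)\big)
$$
in $\|\cdot\|_G$. The factor $e^{\tau\beta J\otimes\Omega}$ has a bounded inverse. The factor before it is an isometry multiplied by
$$
|e^{-a'\tau+\mathrm iy\ell}-e^{-a\tau}|\ge c\big(|a-a'|+\operatorname{dist}(y\ell,2\pi\mathbb Z)\big).
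$$

This settles the case $y=0$. Otherwise put $k=\min\{\lfloor L/4\rfloor,\lfloor1/|y|\rfloor\}$, so that $c(1\wedge\Lambda|b-b'|)\le k|y|\le1$. In each pair $\ell,\ell+k$, at least one index satisfies $\operatorname{dist}(y\ell,2\pi\mathbb Z)\ge k|y|/2$. There are at least $3L/4$ such pairs in $\mathcal L$, and each index belongs to at most two. ∎

### 3.2. The covariance operator

For $x\in\mathbb R^2\otimes\mathbb R^p$, put $\mathsf g(x)=x^{(1)}x^{(1)\top}+x^{(2)}x^{(2)\top}$. Let $\Gamma_{jk}=\mathbb EX^{(j)}X^{(k)\top}$. We define the energy matrix, the innovation and its normalized second moment by
$$
C=b\Gamma_{11}+\Gamma_{22},\qquad\varepsilon(t)=X(t)-S_\theta(t)X(0),\qquad\Pi_t=t^{-1}\mathbb E\,\mathsf g(\varepsilon(t)).
$$

**Lemma 3.3.** Let $0<t\le\tau_0$ and $0\le k\le3$.

1) $Q_\ell\le K(\Pi_t+\kappa\Pi_t\kappa)$.

2) The matrix $C$ is positive definite and satisfies (3.1) with $\gamma/2$ in place of $\gamma$. In particular, $\|e^{\mathrm is\Omega}\|_C^2\le e^{\gamma|s|/2}$.

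3) Each of $\operatorname{Tr}(C^{-1}\kappa^kQ_\ell\kappa^k)$, $\ t^{-1}\mathbb E|\kappa^k\varepsilon(t)|_C^2$ and $\mathbb E|\kappa^kX(0)|_C^2$ is at most $Kp$.

*Proof.* For $y\in\mathbb R^p$, summing over the block, define
$$
f_y(s)=\sum_ny_n\,U_bS_\theta(s,\omega_n)\mathbf e\otimes Q^{1/2}e_n\in\mathbb R^2\otimes L^2(D).
$$
Then $|f_y(0)|^2=y^\top Q_\ell y$ and $y^\top\Pi_ty\asymp t^{-1}\int_0^t|f_y|^2ds$. We have
$$
f_y'=(\lambda\beta J-2aP)f_y+\beta Jf_{\kappa y}.
$$
Since $J$ is skew, $\big|\frac d{ds}|f_y|^2\big|\le K(|f_y|^2+|f_{\kappa y}|^2)$. Integrating from $0$ to $s$ and averaging over $s\in[0,t]$ proves 1). Also $0<\Pi_1\le KC$, because $f_y(0)\ne0$ for $y\ne0$. Hence $C>0$.

Since $\mathbb EX^{(1)}(t)X^{(2)}(t)^\top$ is constant in time,
$$
\Omega\Gamma_{22}-b\Gamma_{11}\Omega=2a\Gamma_{12}.
$$
Subtracting the transposed identity gives $\Omega C-C\Omega=2a(\Gamma_{12}-\Gamma_{21})$. The covariance of $\beta X^{(1)}+\mathrm iX^{(2)}$ equals $C-\mathrm i\beta(\Gamma_{12}-\Gamma_{21})$ and is nonnegative. Therefore
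$$
\mathrm i(\Omega C-C\Omega)\le\frac{2a}{\sqrt b}\,C,
$$
which proves 2).

By 1) with $t=1$, we have $Q_\ell\le K(C+\kappa C\kappa)$. Lemma 3.1 with $G=C$ now bounds the first and third quantities in 3). The bound on the second follows from the first, the Itô isometry and Lemma 3.2. ∎

The next lemma is an inequality of large sieve type (cf. [2]). It holds regardless of the noise correlations between blocks.

**Lemma 3.4.** Let $G_\ell>0$ be deterministic tame matrices with $Q_\ell+\kappa_\ell Q_\ell\kappa_\ell\le\xi_\ell G_\ell$. For deterministic vectors $y_\ell$ and $0<t\le\tau_0$,
$$
\operatorname{Var}\sum_{\ell\in\mathcal L}\langle y_\ell,\varepsilon_\ell(t)\rangle_{G_\ell}\le K\sum_{\ell\in\mathcal L}\xi_\ell|y_\ell|_{G_\ell}^2 .
$$

*Proof.* Put $z_\ell(s)=S_\theta(s)^\top G_\ell^{-1}y_\ell$. By Lemma 3.2, $|G_\ell^{1/2}z_\ell(s)|\le K|y_\ell|_{G_\ell}$. Let $z_{\ell,n}\in\mathbb R^2$ be its component in mode $n$, and set
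$$
\phi_\ell(s)=\sum_nz_{\ell,n}(s)\otimes Q^{1/2}e_n,\qquad\psi_\ell(s)=e^{-sw\ell B^\top}\phi_\ell(s).
$$
The variance is at most $\int_0^t|\sum_\ell\phi_\ell|^2ds$. In $\psi_\ell'$ the terms containing $w\ell$ cancel, so the hypothesis gives
$$
|\psi_\ell(s)|+|\psi_\ell'(s)|\le K\xi_\ell^{1/2}|y_\ell|_{G_\ell}.
$$
We have $e^{sw\ell B^\top}=\cos(\beta w\ell s)+\beta^{-1}\sin(\beta w\ell s)B^\top$. For constant vectors $\chi_\ell$, Parseval's identity thus yields
$$
\int_0^t\Big|\sum_\ell e^{sw\ell B^\top}\chi_\ell\Big|^2ds\le K\sum_\ell|\chi_\ell|^2 .
$$
Write $\psi_\ell(s)=\psi_\ell(0)+\int_0^t\mathbf 1_{\{r<s\}}\psi_\ell'(r)\,dr$. Apply the last inequality to $\psi_\ell(0)$ and to each $\psi_\ell'(r)$, and use Minkowski's inequality. ∎

### 3.3. Tapering

For a real symmetric $Y\ge0$, define
$$
\mathcal T(Y)=\frac\gamma2\sum_{k=0}^3\int_{\mathbb R}e^{-\gamma|s|}\,\kappa^ke^{\mathrm is\Omega}\,Y\,e^{-\mathrm is\Omega}\kappa^k\,ds .\tag{3.3}
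$$
This map is linear and preserves order. It acts entrywise by
$$
\mathcal T(Y)_{nm}=Y_{nm}\,\frac{\sum_{k=0}^3(\kappa_n\kappa_m)^k}{1+\gamma^{-2}(\omega_n-\omega_m)^2}.
$$

**Lemma 3.5.**

1) $\mathcal T(Y)$ is tame, and $\sum_{k=0}^2\kappa^kY\kappa^k\le K\mathcal T(Y)$.

2) $Q_\ell+\kappa Q_\ell\kappa\le K\mathcal T(\Pi_h)$.

3) If $R=S_\vartheta(h)-S_\theta(h)$, then $\mathcal T(\mathsf g(Rx))\le Kh^2\rho^2\,\mathcal T(\mathsf g(x))$ for every $x$.

*Proof.* A shift of $s$ in (3.3) gives $e^{\mathrm it\Omega}\mathcal T(Y)e^{-\mathrm it\Omega}\le e^{\gamma t}\mathcal T(Y)$ for $t\ge0$. Differentiation at $t=0$ proves tameness. For the inequality in 1), apply $|f(0)|^2\le K\int_0^1(|f|^2+|f'|^2)$ to $f(s)=Y^{1/2}e^{-\mathrm is\kappa}\kappa^ky$. Part 2) follows from 1) and Lemma 3.3.

For 3), put $G=\mathcal T(\mathsf g(x))+\delta I$ with $\delta>0$. This matrix is tame. Extend (3.3) to $2p\times2p$ matrices. Since $R$ commutes with $\Omega$ and $xx^\top\le2I_2\otimes\mathsf g(x)$,
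$$
\mathcal T(Rxx^\top R^\top)=R\,\mathcal T(xx^\top)R^\top\le2R(I_2\otimes G)R^\top\le2\|R\|_G^2\,I_2\otimes G .
$$
Add the two diagonal blocks, use Lemma 3.2, and let $\delta\to0$. ∎

## 4. Parameter estimation

### 4.1. A preliminary estimator of $b$

We start with a logarithmic version of the ratio of kinetic to potential energy used in [8]. Let $n_\ell$ be the first mode of block $\ell$. Let $\bar b$ be the projection of
$$
\exp\Big(\frac1L\sum_{\ell\in\mathcal L}\log\frac{v_{n_\ell}(0)^2}{\omega_{n_\ell}^2u_{n_\ell}(0)^2}\Big)
$$
onto the range of $b$ in $\Theta$, and put $\hat\Theta=\{(a',b')\in\Theta:|b'-\bar b|\le\Lambda^{-1/4}\}$.

**Lemma 4.1.** $\mathbb P(\theta\notin\hat\Theta)\le K\Lambda^{-1/2}$.

*Proof.* By (2.2), each logarithm has mean $\log b$. We have
$$
\mathsf d_{nk}\ge c(\omega_n^2+\omega_k^2)\big(1+(\omega_n-\omega_k)^2\big),\qquad Q_{nk}^2\le Q_{nn}Q_{kk}.
$$
By (2.1), the correlations of $u_{n_\ell}$ with $u_{n_{\ell'}}$, and of $v_{n_\ell}$ with $v_{n_{\ell'}}$, are at most $K/(1+|\ell-\ell'|^2)$ in absolute value. Gebelein's inequality [3] states that applying square integrable functions to two jointly Gaussian variables cannot increase their absolute correlation. The average of the logarithms therefore has variance at most $K/L$. Chebyshev's inequality finishes the proof. ∎

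### 4.2. A weighted contrast

Let $\tau$ be the largest multiple of $h$ not exceeding $\max\{h,T_0/4\}$, and let $n_T=\max\{1,\lfloor T/(4\tau)\rfloor\}$. Then
$$
\tau_0^{-1}\le\tau\le\tau_0,\qquad n_T\asymp T,\qquad 2n_T\tau\le T .
$$
If $M\ge4$, we also have $4n_T\tau\le T$.

Choose a block size $p$ and sampling times $s_j=s_0+j\tau\le T$, $0\le j\le n_T$. Let $G_\ell>0$ be tame matrices computed from the observations up to time $s_0$. Write $X_{\ell,j}$ for the state of block $\ell$ at time $s_j$. Define
$$
\pi_{\ell,j}=1\wedge\frac p{|X_{\ell,j}|_{G_\ell}^2},\qquad
\mathcal C(\vartheta)=\sum_{\ell\in\mathcal L}\sum_{j<n_T}\pi_{\ell,j}\,\big|X_{\ell,j+1}-S_\vartheta(\tau)X_{\ell,j}\big|_{G_\ell}^2 .\tag{4.1}
$$
The associated *minimum contrast estimator* is a measurable minimizer of $\mathcal C$ over $\hat\Theta$.

**Proposition 4.2.** Suppose that there is an event $E\in\mathcal F_{s_0}$ with $\mathbb P(E)\to1$ and the following properties.

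- **(C1)** On $E$, $Q_\ell+\kappa_\ell Q_\ell\kappa_\ell\le\xi_\ell G_\ell$, where the $\xi_\ell\ge0$ are $\mathcal F_{s_0}$-measurable and $\mathbb E\xi_\ell\le K$.
- **(C2)** $\mathbb P\big(E\cap\{|X_{\ell,j}|_{G_\ell}^2\le\eta p\}\big)\le K\eta^{1/5}$ for all $\ell,j$ and $0<\eta<1$.

Then the minimum contrast estimator $\check\theta$ satisfies $\rho(\theta,\check\theta)=O_{\mathbb P}((Tp\Lambda)^{-1/2})$.

*Proof.* Put $\mathcal N=n_TpL$ and $R_\vartheta=S_\vartheta(\tau)-S_\theta(\tau)$. Let $\varepsilon_{\ell,j}=X_{\ell,j+1}-S_\theta(\tau)X_{\ell,j}$. Then $\mathcal C(\vartheta)-\mathcal C(\theta)=\mathcal D(\vartheta)-2\mathcal M(\vartheta)$, where
$$
\mathcal D(\vartheta)=\sum_{\ell,j}\pi_{\ell,j}|R_\vartheta X_{\ell,j}|_{G_\ell}^2,\qquad
\mathcal M(\vartheta)=\sum_{\ell,j}\pi_{\ell,j}\langle R_\vartheta X_{\ell,j},\varepsilon_{\ell,j}\rangle_{G_\ell}.
$$
Fix $\eta\in(0,1)$. We work on the event
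$$
E'=E\cap\{\theta\in\hat\Theta\}\cap\Big\{\sum_\ell\xi_\ell\le L/\eta\Big\}\in\mathcal F_{s_0},
$$
whose complement has probability at most $K\eta+o(1)$.

By (C2) and Markov's inequality, outside a further event of probability $K\eta^{1/5}$, at most $n_TL/16$ pairs $(\ell,j)$ satisfy $|X_{\ell,j}|_{G_\ell}^2\le\eta p$. Then at least $7L/8$ blocks satisfy
$$
\sum_j\pi_{\ell,j}|X_{\ell,j}|_{G_\ell}^2\ge\eta n_Tp/2 .
$$
For each $\vartheta\in\hat\Theta$, at least $L/4$ of these blocks also satisfy part 2) of Lemma 3.2. Consequently,
$$
\mathcal D(\vartheta)\ge c\eta\,\mathcal N\,(1\wedge\rho(\theta,\vartheta))^2\quad\text{for all }\vartheta\in\hat\Theta .\tag{4.2}
$$

Given $\mathcal F_{s_j}$, the $j$-th term of $\mathcal M(\vartheta)-\mathcal M(\vartheta')$ is centered Gaussian. Lemmas 3.2 and 3.4, together with $\pi_{\ell,j}^2|X_{\ell,j}|_{G_\ell}^2\le p$, bound its conditional variance on $E'$ by $K\eta^{-1}pL(1\wedge\rho(\vartheta,\vartheta'))^2$. Thus, conditionally on $\mathcal F_{s_0}$ and on $E'$, the process $\mathcal M$ has sub-Gaussian increments for the metric $K(\mathcal N/\eta)^{1/2}(1\wedge\rho)$.

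The set $\Theta$ is two-dimensional and is covered by $K\Lambda$ unit balls of $\rho$. Since $\mathcal M(\theta)=0$, Dudley's entropy bound [20, Corollary 2.2.8] gives, for $r\le1$,
$$
\mathbb E\Big[\mathbf 1_{E'}\sup_{\rho(\theta,\vartheta)\le r}|\mathcal M(\vartheta)|\Big]\le Kr\sqrt{\mathcal N/\eta},\qquad
\mathbb E\Big[\mathbf 1_{E'}\sup_\Theta|\mathcal M|\Big]\le K\sqrt{\mathcal N\log\Lambda/\eta}.
$$

On $E'$ we have $\mathcal D(\check\theta)\le2\mathcal M(\check\theta)$. The probability that $E'$, (4.2) and $\rho(\theta,\check\theta)>1$ all hold is therefore at most $K\eta^{-3/2}(\log\Lambda/\mathcal N)^{1/2}$. This tends to zero because $\mathcal N\ge c\Lambda$. For the shell $r/2<\rho(\theta,\check\theta)\le r\le1$, the corresponding bound is $K\eta^{-3/2}/(r\sqrt{\mathcal N})$. Summing over dyadic shells yields
$$
\mathbb P\big(\rho(\theta,\check\theta)>R\,\mathcal N^{-1/2}\big)\le K\eta^{1/5}+K\eta^{-3/2}R^{-1}+o(1).
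$$
Let $N\to\infty$, then $R\to\infty$, and finally $\eta\to0$. ∎

### 4.3. The estimators

*First stage.* Let $\tilde\theta$ be the minimum contrast estimator with
$$
p=1,\qquad s_0=\tau,\qquad G_\ell=|X_{n_\ell}(0)|^2+|X_{n_\ell}(\tau)|^2 .
$$
If $M<20$, put $\hat\theta=\tilde\theta$.

*Second stage.* If $M\ge20$, take
$$
p=\min\{p_N,\lfloor M/20\rfloor\},\qquad M'=\lceil M/2\rceil,\qquad s_0=M'h .
$$
Then $M'\ge2p+8$, and $\tilde\theta$ uses only observations up to time $s_0$. In each block set
$$
G=\frac1T\sum_{j<M'}\mathcal T\Big(\mathsf g\big(X((j+1)h)-S_{\tilde\theta}(h)X(jh)\big)+\frac{h^2}T\,\mathsf g\big(X(jh)\big)\Big),\tag{4.3}
$$
replacing $G$ by $I$ if it is singular. The second term in (4.3) will absorb the error of the first stage. Let $\hat\theta=(\hat a,\hat b)$ be the minimum contrast estimator with these weights.

**Theorem 4.3.** Assume (A1)–(A3), and let $\mathcal I=T\min\{N,MN^{1/d}\}$.

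1) The estimator $\hat\theta$, which does not use $Q$, satisfies
$$
|\hat a-a|+N^{1/d}|\hat b-b|=O_{\mathbb P}(\mathcal I^{-1/2})
$$
as $N\to\infty$, uniformly in $\theta$, $Q$, $M$ and $h$.

2) If $Q$ is known, the minimum contrast estimator with $p=p_N$, $s_0=0$ and $G_\ell=\mathcal T(Q_\ell)$ satisfies the same bound with $TN$ in place of $\mathcal I$.

*Proof.* *Step 1: the first stage.* Let $n=n_\ell$. By (3.2), $\|U_bS_\theta(\tau,\omega_n)U_b^{-1}\|\le1-c$. Together with (2.2), this shows that $(X_n(0),X_n(\tau))$ has covariance at least $cQ_{nn}I_4$. The reciprocal of a $\chi^2_4$ variable is integrable, so $\mathbb E(Q_{nn}/G_\ell)\le K$. This is (C1), with $E$ the sure event. By Lemma 2.1 and Markov's inequality,
$$
\mathbb P(|X_n(s_j)|^2\le\eta G_\ell)\le\mathbb P(|X_n(s_j)|^2\le\eta^{1/2}Q_{nn})+\mathbb P(G_\ell\ge\eta^{-1/2}Q_{nn})\le K\eta^{1/4}.
$$
Proposition 4.2 gives
$$
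\rho(\theta,\tilde\theta)=O_{\mathbb P}((T\Lambda)^{-1/2}).\tag{4.4}
$$
This proves 1) when $M<20$. Assume from now on that $M\ge20$.

*Step 2: removal of the first-stage error.* By (4.4), the event $E=\{\rho(\theta,\tilde\theta)\le T^{-1/2}\}\in\mathcal F_{s_0}$ has probability tending to one. In a given block let $\varepsilon_j=X((j+1)h)-S_\theta(h)X(jh)$, and put
$$
G^\circ=\frac1T\sum_{j<M'}\mathcal T\Big(\mathsf g(\varepsilon_j)+\frac{h^2}T\mathsf g(X(jh))\Big).
$$
The residual in (4.3) equals $\varepsilon_j+(S_\theta(h)-S_{\tilde\theta}(h))X(jh)$. Using $\mathsf g(x+y)\le2\mathsf g(x)+2\mathsf g(y)$ and part 3) of Lemma 3.5, we find that the matrix (4.3) satisfies
$$
cG^\circ\le G\le KG^\circ\quad\text{on }E .\tag{4.5}
$$

*Step 3: condition (C1).* The $\varepsilon_j$ are independent and identically distributed centered Gaussian vectors. Apply part 1) of Lemma 2.1 separately to their first and second components. This gives an $\mathcal F_{s_0}$-measurable $\xi$ with $\mathbb E\xi\le K$ and
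$$
\Pi_h\le\frac\xi T\sum_{j<M'}\mathsf g(\varepsilon_j).
$$
By Lemma 3.5, $Q_\ell+\kappa Q_\ell\kappa\le K\xi G^\circ$. With (4.5), this proves (C1) and shows that (4.3) is almost surely nonsingular on $E$.

*Step 4: condition (C2).* Let $x$ be the state of the block at any fixed time. By the Cauchy–Schwarz inequality,
$$
|x|_C^4\le|x|_{G^\circ}^2\,\mathcal V,\qquad\text{where }\ \mathcal V=x^\top C^{-1}G^\circ C^{-1}x .\tag{4.6}
$$
We claim that $\mathbb E\mathcal V\le Kp$, although $x$ and $G^\circ$ are dependent.

By (3.3), $\mathcal V$ is a sum of sixteen terms of the form
$$
\frac\gamma2\int_{\mathbb R}e^{-\gamma|s|}\,\frac1T\sum_{j<M'}\Big(|Y^\top\zeta_j|^2+\frac{h^2}T|Y^\top\chi_j|^2\Big)ds .
$$
Here $Y$ is one of the two components of $C^{-1/2}x$. For some $k\le3$, the vectors $\zeta_j$ and $\chi_j$ are a fixed component of $C^{-1/2}e^{\mathrm is\Omega}\kappa^k\varepsilon_j$ and $C^{-1/2}e^{\mathrm is\Omega}\kappa^kX(jh)$, respectively. By the definition of $C$ and Lemma 3.3,
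$$
\operatorname{Cov}Y\le KI,\qquad\mathbb E|\zeta_j|^2\le h\sigma^2,\qquad\mathbb E|\chi_j|^2\le\sigma^2,\qquad\text{where }\sigma^2=Kp\,e^{\gamma|s|/2}.
$$

Isserlis' formula, applied to real and imaginary parts, gives $\operatorname{Var}(Y^\top\zeta_j)\le Kh\sigma^2$. The $\zeta_j$ are orthogonal in $L^2(\mathbb P;\mathbb C^p)$, so Bessel's inequality gives
$$
\sum_j|\mathbb EY^\top\zeta_j|^2\le h\sigma^2\,\mathbb E|Y|^2\le Kph\sigma^2 .
$$
The Cauchy–Schwarz inequality and Gaussian fourth moments give $\mathbb E|Y^\top\chi_j|^2\le Kp\sigma^2$. Since $p\le M$ and $T=Mh$,
$$
\frac1T\sum_{j<M'}\mathbb E\Big(|Y^\top\zeta_j|^2+\frac{h^2}T|Y^\top\chi_j|^2\Big)
\le K\sigma^2\Big(\frac{(M+p)h}T+\frac{Mh^2p}{T^2}\Big)\le K\sigma^2 .
$$
Integration in $s$ proves the claim.

We have $\mathbb E|x|_C^2\asymp p$. By Lemma 2.1 and Markov's inequality, both $|x|_C^2>\eta^{2/5}p$ and $\mathcal V<\eta^{-1/5}p$ hold outside an event of probability $K\eta^{1/5}$. Then (4.6) gives $|x|_{G^\circ}^2>\eta p$, and (4.5) yields (C2). Since $Tp\Lambda\asymp\mathcal I$, Proposition 4.2 proves 1).

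*Step 5: known $Q$.* Condition (C1) is part 1) of Lemma 3.5. Use (4.6) with the deterministic matrix $G=\mathcal T(Q_\ell)$ in place of $G^\circ$. Lemma 3.3 gives $\mathbb E\mathcal V\le K\operatorname{Tr}(C^{-1}G)\le Kp$, so (C2) follows as before. Finally, $Tp_N\Lambda\asymp TN$. ∎

**Corollary 4.4.** Assume (A1) and fix $h>0$. There is a measurable function of the stationary state $(u,\partial_tu)$ at times $0,h,2h$ which equals $(a,b)$ almost surely, for all $a,b>0$ and every nuclear $Q\ge0$ with $Q_{nn}>0$ for all $n$.

*Proof.* The proof of (4.4) uses nondegeneracy of $Q$ only on blocks of size one, so $Q_{nn}>0$ suffices. Apply it with $M=2$ and $\Theta=[1/k,k]^2$, $k\ge2$. Choose $N_k$ such that the error exceeds $1/k$ with probability at most $2^{-k}$, uniformly in $\theta$ and $Q$. By the Borel–Cantelli lemma, the resulting estimators converge to $(a,b)$ almost surely. ∎

## 5. Optimality of the estimators

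### 5.1. Dependence of one mode on the parameters

Put $m=2(M+1)$. Let $g=g_{\theta,\omega}$ be the causal fundamental solution of $\partial_t^2+2a\partial_t+b\omega^2$. Its Fourier transform is $1/\mathsf p_\theta$, where
$$
\mathsf p_\theta(\zeta)=b\omega^2-\zeta^2+2\mathrm ia\zeta .
$$
Define $\Psi_\theta(\omega):\mathbb R^m\to L^2(\mathbb R)$ by
$$
\Psi_\theta(\omega)y=\sum_{j=0}^M\big(y_{j,1}\,g(jh+\cdot)+y_{j,2}\,g'(jh+\cdot)\big).
$$
We identify a two-sided Brownian motion $W$ with the map $f\mapsto\int f(-s)\,dW(s)$. The observations $(u_n(jh),v_n(jh))_{j\le M}$ then form the row vector $W_n\Psi_\theta(\omega_n)$.

The jumps of $\Psi_\theta y$ and of its derivative at the points $-jh$ determine $y$. Hence $\Sigma=\Psi_\theta^*\Psi_\theta$ is invertible, and $\Psi_\theta\Sigma^{-1/2}$ is an isometry.

**Lemma 5.1.** Let $\omega_1\le\omega\le\Lambda+1$ and $\Phi=\Psi_\vartheta-\Psi_\theta$. Then
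$$
\|(\partial_\omega\Psi_\theta)\Sigma^{-1/2}\|\le K,\qquad\|\Phi\Sigma^{-1/2}\|\le K\rho,
$$
$$
\|\Phi\Sigma^{-1/2}\|_2+\|(\partial_\omega\Phi)\Sigma^{-1/2}\|_2\le K\sqrt T\rho .
$$

*Proof.* Inspection of the real and imaginary parts gives
$$
|\mathsf p_\theta(\zeta)|\ge c(\omega+|\zeta|)\big(1+\big||\zeta|-\sqrt b\,\omega\big|\big).
$$
Consider the Fourier multipliers $\mu_0=-2b\omega/\mathsf p_\theta$ and $\mu=(\mathsf p_\theta-\mathsf p_\vartheta)/\mathsf p_\vartheta$. Then
$$
\partial_\omega\Psi_\theta=\mu_0\Psi_\theta,\qquad\Phi=\mu\Psi_\theta,\qquad\partial_\omega\Phi=(\partial_\omega\mu+\mu\mu_0)\Psi_\theta ,
$$
and
$$
|\mu_0|\le K,\qquad|\mu|+|\partial_\omega\mu|\le\frac{K\rho}{1+\big||\zeta|-\sqrt{b'}\,\omega\big|}.
$$
The operator norm bounds follow.

Functions in the range of $\Psi_\theta$ vanish on $(-\infty,-T)$ and solve the homogeneous oscillator equation on $(0,\infty)$. The range is thus contained in the orthogonal sum of $L^2(-T,0)$ and a two-dimensional space. On this sum, a multiplier $f$ has squared Hilbert–Schmidt norm at most
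$$
\frac T{2\pi}\|f\|_{L^2}^2+2\|f\|_{L^\infty}^2 .
$$
Since $T\ge T_0$, the remaining bounds follow. ∎

### 5.2. Brownian motion on the general linear group

Let $\mathsf B$ be an $r\times r$ matrix of independent standard Brownian motions, and let $\Xi$ solve the Itô equation
$$
d\Xi=r^{-1/2}\,d\mathsf B\;\Xi,\qquad\Xi(0)=I,\qquad0\le t\le2 .\tag{5.1}
$$
Quasi-invariance of Brownian motion on a group under translations is classical [1]. We need a quantitative form with the correct dependence on $r$.

**Lemma 5.2.** We have $\mathbb E\|\Xi(t)^{\pm1}\|_2^2\le Kr$. If $V$ is a deterministic Lipschitz matrix path with $V(0)=I$ and $\|V(t)-I\|\le1/2$, then the relative entropy satisfies
$$
\mathrm{KL}\big(\mathrm{Law}(\Xi V)\,\big|\,\mathrm{Law}(\Xi)\big)\le Kr\int_0^2\|V'(t)\|_2^2\,dt .
$$
The constants are absolute.

*Proof.* Itô's formula gives $d\Xi^{-1}=\Xi^{-1}(-r^{-1/2}d\mathsf B+r^{-1}dt)$. Hence $\mathbb E\|\Xi\|_2^2=re^t$ and $\mathbb E\|\Xi^{-1}\|_2^2=re^{(1+2/r)t}$. For a fixed matrix $Y$, the process $H=\Xi Y\Xi^{-1}$ satisfies
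$$
dH=r^{-1/2}(d\mathsf B\,H-H\,d\mathsf B)+r^{-1}(H-H^\top)\,dt .
$$
Thus $\frac d{dt}\mathbb E\|H\|_2^2\le8\,\mathbb E\|H\|_2^2$, and
$$
\mathbb E\|\Xi(t)Y\Xi(t)^{-1}\|_2^2\le e^{16}\|Y\|_2^2 .\tag{5.2}
$$

The process $\Xi V$ solves (5.1) with $\mathsf B$ replaced by $\mathsf B+\int_0^\cdot\alpha\,dt$, where $\alpha=r^{1/2}\,\Xi V'V^{-1}\Xi^{-1}$. For an adapted drift $\alpha$, the relative entropy of the law of this driving process with respect to Wiener measure is at most $\frac12\mathbb E\int_0^2\|\alpha\|_2^2dt$, see [12, Proposition 1]. By (5.2), this is at most $Kr\int_0^2\|V'\|_2^2dt$. In particular the law is absolutely continuous, so the same solution map of (5.1) applies to both driving processes. Relative entropy does not increase under this map. ∎

### 5.3. The lower bound

**Theorem 5.3.** Assume (A1)–(A3). There is $c>0$ such that the following holds for all large $N$ and all admissible $M,h$.

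1) Any estimators $a^*$ and $b^*$ satisfy
$$
\sup_{\theta,Q}\mathbb P_{\theta,Q}\big(|a^*-a|\ge c\,\mathcal I^{-1/2}\big)\ge\frac14,\qquad
\sup_{\theta,Q}\mathbb P_{\theta,Q}\big(|b^*-b|\ge c\,N^{-1/d}\mathcal I^{-1/2}\big)\ge\frac14 .
$$
This remains true if the other parameter is known and $Q$ is restricted to strictly positive operators whose leading $N\times N$ matrix has condition number at most $N^4$.

2) For a known diagonal $Q$, the same bounds hold with $TN$ in place of $\mathcal I$.

*Proof.* Let $\delta>0$ be a small constant. Take $\theta,\vartheta\in\Theta$ differing only in the coordinate to be estimated, with $\rho=\delta\mathcal I^{-1/2}$ in 1) and $\rho=\delta(TN)^{-1/2}$ in 2). By the two-point testing argument, it suffices to find a prior on $Q$ for which the mixed laws of the data under $\theta$ and $\vartheta$ are within $1/2$ in total variation.

*Step 1: diagonal noise.* After rescaling, we may assume $Q_{nn}=1$ for $n\le N$. The modes are independent. By Lemma 5.1, each of them satisfies
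$$
\|\Sigma^{-1/2}\Psi_\vartheta^*\Psi_\vartheta\Sigma^{-1/2}-I\|_2\le K\sqrt T\rho .
$$
Lemma 2.1 bounds the total variation distance by $K\sqrt{TN}\rho$. This proves 2), and also 1) when $N\le MN^{1/d}$. From now on let $MN^{1/d}<N$, so that $M<N$ and $\mathcal I\asymp TM\Lambda$.

*Step 2: the prior.* Cover $[\omega_1,\Lambda]$ by at most $\Lambda+1$ intervals $[\lambda_\ell,\lambda_\ell+1)$, where $\lambda_\ell=\omega_1+\ell\le\Lambda$. Put $r=2m+8\le KM$. Take independent copies $\Xi_\ell$ of (5.1), and independent standard Gaussian vectors $z_n\in\mathbb R^r$. If $\omega_n$ lies in the $\ell$-th interval, put
$$
t_n=1+\omega_n-\lambda_\ell\in[1,2),\qquad q_n^\top=z_n^\top\,\Xi_\ell(t_n).
$$
For $n,k\le N$, let $Q^0_{nk}=q_n^\top q_k$ if the two frequencies lie in the same interval, and $Q^0_{nk}=0$ otherwise. On the first $N$ modes set
$$
Q=Q^0+N^{-3/2}I,
$$
and extend $Q$ to the other modes by a fixed strictly positive diagonal nuclear operator.

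Since $\mathbb E\operatorname{Tr}Q^0\le KNr\le KN^2$, the condition number exceeds $N^4$ with probability at most $KN^{-1/2}$. Conditioning on the complementary event changes each mixed law by $o(1)$ in total variation. We may therefore work with the unconditioned prior.

Let $\mathbf W_\ell$ be independent $r$-dimensional two-sided Brownian motions, independent of the $\Xi_\ell$ and $z_n$. Put
$$
Z_{\ell,\theta}(\omega)=\mathbf W_\ell\Psi_\theta(\omega)\in\mathbb R^{r\times m}.
$$
Since $\Psi_\theta$ is smooth in $\omega$, these processes have continuously differentiable versions. For fixed $\omega$, the matrix $\mathbf Z=Z_{\ell,\theta}\Sigma^{-1/2}$ is standard Gaussian. Under the mixed law with parameter $\theta$, the data of mode $n$ are
$$
z_n^\top\,\Xi_\ell(t_n)\,Z_{\ell,\theta}(\omega_n)\tag{5.3}
$$
plus an independent $N(0,N^{-3/2}\Sigma)$ vector.

This last vector can be discarded. Given all $\mathbf W_\ell$ and $\Xi_\ell$, the rows (5.3) are independent nondegenerate Gaussian vectors. By Lemma 2.1, discarding it changes the joint law by at most
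$$
2N^{-3/2}\sum_{n\le N}\mathbb E\|(\Xi\mathbf Z)^+\|_2^2
\le2N^{-3/2}\sum_{n\le N}\mathbb E\|\mathbf Z^+\|^2\;\mathbb E\|\Xi^{-1}\|_2^2\le KN^{-1/2},
$$
where $\Xi$ and $\mathbf Z$ are evaluated at $t_n$ and $\omega_n$. We used that the pseudoinverse has the smallest Hilbert–Schmidt norm among left inverses. The same argument applies under $\vartheta$. It remains to compare the laws of (5.3).

*Step 3: the change of parameter as a translation.* Fix $\ell$, and write $Z=Z_{\ell,\theta}$ and $Y=Z_{\ell,\vartheta}-Z_{\ell,\theta}$. We have $Z^+=\Sigma^{-1/2}\mathbf Z^+$.

By Lemma 5.1, the rows of $(\partial_\omega Z)\Sigma^{-1/2}$ are independent Gaussian vectors with a common covariance bounded by $KI$. Lemmas 2.1 and 5.1 and the equivalence of Gaussian moments give the following bounds in $L^8(\mathbb P)$, at each $\omega$:
$$
\begin{gathered}
\|\mathbf Z^+\|=O(r^{-1/2}),\qquad\|(\partial_\omega Z)\Sigma^{-1/2}\|=O(r^{1/2}),\\
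\|Y\Sigma^{-1/2}\|_2+\|(\partial_\omega Y)\Sigma^{-1/2}\|_2=O(\sqrt{rT}\rho).
\end{gathered}\tag{5.4}
$$

Almost surely, $Z$ has full column rank on all of $[\lambda_\ell,\lambda_\ell+1]$. Indeed, it does so at $\lambda_\ell$. Wherever it has full rank,
$$
|\partial_\omega\log\det Z^\top Z|\le2m\|(\partial_\omega Z)Z^+\|.
$$
By (5.4), the right side is almost surely integrable over the interval, so the determinant cannot reach zero.

Put $F=YZ^+$ and $H=(\partial_\omega Z)Z^+$. Differentiating the pseudoinverse gives
$$
\partial_\omega F=(\partial_\omega Y)Z^+-FH+FH^\top(I-ZZ^+).
$$
By (5.4) and Hölder's inequality,
$$
\mathbb E\|F\|_2^2+\mathbb E\|\partial_\omega F\|_2^2\le KT\rho^2 .\tag{5.5}
$$
Define
$$
V_\ell(t)=I+(t\wedge1)\,F\big(\lambda_\ell+(t-1)_+\big),\qquad0\le t\le2 .
$$
This path starts at $I$ and is a function of $\mathbf W_\ell$ alone. For every mode in the interval it satisfies
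$$
V_\ell(t_n)\,Z_{\ell,\theta}(\omega_n)=Z_{\ell,\vartheta}(\omega_n).\tag{5.6}
$$

*Step 4: the cost of the translation.* Put $\mathcal S=r\sum_\ell\int_0^2\|V_\ell'\|_2^2\,dt$. By (5.5),
$$
\mathbb E\mathcal S\le KM\Lambda T\rho^2\le K\delta^2 .
$$
Hence $\mathcal S\le\delta$ with probability at least $1-K\delta$. On this event $\|V_\ell-I\|\le\sqrt{2\delta}\le1/2$ for all $\ell$.

Condition on all $\mathbf W_\ell$ and $z_n$. By (5.3) and (5.6), the data under $\theta$ and under $\vartheta$ are obtained by applying the same function to $(\Xi_\ell)_\ell$ and to $(\Xi_\ell V_\ell)_\ell$, respectively. On $\{\mathcal S\le\delta\}$, Lemma 5.2 and independence bound the relative entropy between these families by $K\delta$. By Pinsker's inequality, the total variation distance between the mixed laws is at most
$$
K\sqrt\delta+K\delta+KN^{-1/2}.
$$
This is less than $1/2$ for small $\delta$ and large $N$. ∎

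## 6. Examples

**Example 6.1.** Consider (1.1) with $T$ fixed. Theorems 4.3 and 5.3 give the following minimax rates for $(a,b)$ when $Q$ is unknown.

| $d$ | bounded $M\ge2$ | best rates | order of $M$ needed for the best rates |
|---|---|---|---|
| 1 | $(N^{-1/2},N^{-3/2})$ | $(N^{-1/2},N^{-3/2})$ | $1$ |
| 2 | $(N^{-1/4},N^{-3/4})$ | $(N^{-1/2},N^{-1})$ | $N^{1/2}$ |
| 3 | $(N^{-1/6},N^{-1/2})$ | $(N^{-1/2},N^{-5/6})$ | $N^{2/3}$ |

If instead $h$ is fixed, then $\mathcal I\asymp\min\{TN,T^2N^{1/d}\}$. As a function of $T$, the minimax error decreases like $T^{-1}$ until $T\asymp N^{1-1/d}$, and like $T^{-1/2}$ afterwards.

The same conclusions hold if $\Delta$ is replaced by a known symmetric uniformly elliptic operator in divergence form with coefficients smooth up to the boundary, since (A1) remains valid [16].

**Example 6.2.** In (1.1), let $Q=\sigma R\sigma$. Here $R$ is an unknown strictly positive nuclear operator, and $\sigma$ is multiplication by an unknown nonzero element of $L^\infty(D)$. The forcing may thus be confined to an arbitrarily small part of $D$.

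A nonzero finite combination $f$ of Dirichlet eigenfunctions is real analytic in the connected set $D$. Hence $\sigma f\ne0$ and $\langle Qf,f\rangle>0$, so (A2) holds. Theorem 4.3 applies with constants independent of the position and size of the forced region.

**Remark 6.3.** The results concern rates, and optimal constants are not determined. The upper bound uses stationarity and the observation of velocities. The lower bound holds a fortiori when only positions are observed. The plate equation of [8] does not satisfy (A1) in general and is not covered.
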